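# Pooled Informativity: Which Certificates for Data-Driven Control Can Be Improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Rapisarda, Lu and Liu base online input design on a general form of certificate, in which the data matrix enters with one scalar multiplier. We ask whether this form contains better tests than the standard ones. We consider static state feedback and full-rank input-state data with an energy bound on the noise.

For stabilization the answer is no. Suppose that a valid certificate with convex side constraints is exact on the data sets whose least-squares estimate is zero. Then it coincides, up to boundary points, with the test for a common quadratic Lyapunov function. The same upper bound holds for a valid test of any form that is exact on those data sets and is preserved when data consistent with a common system are pooled.

For $\mathcal H_2$ and $\mathcal H_\infty$ control the answer is yes. For each prescribed performance level we construct LMIs of the same form that are never more conservative than the standard ones. On a two-state family they improve the certified bounds by unbounded factors, using multipliers of degree one for $\mathcal H_\infty$ and of unrestricted degree for $\mathcal H_2$.

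## I. Introduction

*Informativity tests* are conditions on measured data which guarantee that one controller works for every system consistent with them. For noisy data they are usually linear matrix inequalities (LMIs), derived from the matrix S-lemma [2], [3] or from Petersen's lemma [4]. Wang, Rapisarda, Lu and Liu [1] observed that six such tests share the form
$$
\mathcal F(\vartheta)-\alpha\,ONO^\top\succeq0,\qquad(\vartheta,\alpha)\in\mathcal K,\tag{1}
$$
where only $N$ depends on the data. Their input design rests on this form and on the fact that new samples change $N$ additively.

The standard tests demand more than the control objective does. For stabilization they demand a common quadratic Lyapunov function, so an experiment may continue after the data have become sufficient. This suggests the following question: *can $\mathcal F$, $O$ and $\mathcal K$ be chosen so that (1) recognizes more of the informative data than the standard tests do?*

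System-dependent Lyapunov matrices were left for future work in [2], and extensions such as [5], [6] retain a common one. For a *complex* norm-bounded uncertainty, robust and quadratic stability agree [7], [8]. Data-consistent systems are real, however, and real stability radii can be much larger than complex ones [9]. Thus the classical equivalence leaves room for better tests.

The results closest in spirit to ours are those of Cohen and Lewkowicz [10] and Ando [11], who relate common Lyapunov and Stein solutions to maximal convex sets of matrices. Their convexity is in the system matrix and no feedback is involved, whereas ours is in the data. That additional samples can be harmful under an energy bound is noted in [1], [12].

Our contributions are the following.

1. We describe the quadratic test without mentioning Lyapunov functions. Up to boundary points, it accepts exactly the data that stay informative after pooling with any informative data set whose least-squares estimate is zero (Theorem 1).
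2. We deduce that no valid certificate (1) with convex $\mathcal K$, of any size, extends the quadratic test beyond its closure. Neither does any valid test that is closed under pooling of compatible data (Theorem 2).
3. We construct $\mathcal H_2$ and $\mathcal H_\infty$ synthesis LMIs of the form (1) that contain the standard ones (Theorem 3). On a family of examples they outperform them by unbounded factors (Theorem 4).

For the design method of [1], the stabilization certificate therefore cannot be usefully enlarged, while the two performance certificates can.

Section II collects background. Section III states the problem and proves two key lemmas. Sections IV and V treat stabilization and performance, respectively, and Section VI gives examples. The Appendix contains the proof of Theorem 4.

### Notation

We write $\langle X,X'\rangle=\operatorname{tr}(XX')$ for symmetric matrices, $X^\dagger$ for the Moore–Penrose inverse and $X^*$ for the conjugate transpose. Throughout, $n,m\ge1$, $p=n+m$ and $J=[I_n\ \ 0]\in\mathbb R^{n\times p}$. Symmetric matrices of order $n+p$ are partitioned into blocks of orders $n$ and $p$. An element of a cone is *extreme* if it generates an extreme ray.

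## II. Background material

### A. Data-consistent systems

Consider $x_{t+1}=A_\star x_t+B_\star u_t+e_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The columns of $W$ are state-input samples from one or several trajectories, and those of $Y$ are the successor states. The noise matrix $E$ satisfies $EE^\top\preceq\Delta$. Set
$$
N=\begin{bmatrix}\Delta&0\\0&0\end{bmatrix}-\begin{bmatrix}Y\\-W\end{bmatrix}\begin{bmatrix}Y\\-W\end{bmatrix}^\top .
$$
For any symmetric $N$ and real $\Theta=[A\ \ B]$, define
$$
N[\Theta]=[I\ \ \Theta]\,N\,[I\ \ \Theta]^\top,\qquad \Sigma(N)=\{\Theta:N[\Theta]\succeq0\}.
$$
For the matrix above, $N[\Theta]=\Delta-(Y-\Theta W)(Y-\Theta W)^\top$, so $\Sigma(N)$ is the set of data-consistent systems.

As in [1], $W$ has full row rank. Accordingly, we call a symmetric matrix $N$ a *record* if $N_{22}\prec0$ and $\Sigma(N)\ne\varnothing$. Every record comes from data: take $W=(-N_{22})^{1/2}$, $Y=N_{12}W^{-1}$ and $\Delta=N_{11}+YY^\top$.

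A record is *informative* if there is one gain $K$ such that $A+BK$ is Schur for all $[A\ \ B]\in\Sigma(N)$. No common Lyapunov function is required.

*Pooling* two records means concatenating their samples and adding their noise bounds, which gives $N+N'$. The records are *compatible* if $\Sigma(N)\cap\Sigma(N')\neq\varnothing$. In that case $N+N'$ is again a record.

### B. Conic description of quadratic stabilization

Put $\Lambda(M)=\operatorname{diag}(JMJ^\top,-M)$ and define the convex cones
$$
\mathcal Q=\{N:N\prec\Lambda(M)\text{ for some }M\succeq0\},\qquad
\overline{\mathcal Q}=\{N:N\preceq\Lambda(M)\text{ for some }M\succeq0\}.
$$
The second is closed, because $0\preceq M\preceq-N_{22}$, and the first is its interior.

We recall the strict matrix S-lemma [3, Theorem 4.10]. If $N$ is a record and $H$ is symmetric, then $H[\Theta]\succ0$ on $\Sigma(N)$ if and only if $H\succ\alpha N$ for some $\alpha\ge0$.

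It follows that *a record lies in $\mathcal Q$ exactly when it is informative for quadratic stabilization*. Indeed, suppose that $P\succ0$ and $P\succ(A+BK)P(A+BK)^\top$ on $\Sigma(N)$. Apply the lemma to $H=\Lambda(M)$, where
$$
M=\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^\top.\tag{2}
$$
Here $\alpha>0$ because $H_{22}\preceq0$, so $N\in\mathcal Q$. Conversely, if $N\prec\Lambda(M)$, we may assume $M\succ0$. Write its first block column as $\left[\begin{smallmatrix}P\\KP\end{smallmatrix}\right]$. Then $M$ dominates the right-hand side of (2), and on $\Sigma(N)$ we have $P-(A+BK)P(A+BK)^\top\succeq\Lambda(M)[\Theta]\succ0$.

Now let
$$
F(Z)=Z_{22}-J^\top Z_{11}J,\qquad\mathcal Z=\{Z\succeq0:F(Z)\succeq0\}.
$$
Since $\langle Z,\Lambda(M)\rangle=-\langle F(Z),M\rangle$, the cone $\mathcal Z$ is the polar of $\overline{\mathcal Q}$. Hence
$$
\begin{aligned}
N\in\overline{\mathcal Q}&\iff\langle Z,N\rangle\le0\ \text{ for all }Z\in\mathcal Z,\\
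N\in\mathcal Q&\iff\langle Z,N\rangle<0\ \text{ for all }Z\in\mathcal Z\setminus\{0\}.
\end{aligned}\tag{3}
$$

## III. Tests and certificates

### A. Set-up

**Definition 1.** A *test* is a set of records, said to be *accepted*. A stabilization test is *sound* if it accepts only informative records. It is *closed under pooling* if it accepts the sum of any two compatible accepted records.

**Definition 2.** A *certificate* consists of an affine map $\mathcal F$, a matrix $O$ and a convex set $\mathcal K$ on which $\alpha\ge0$, all independent of the data. It accepts $N$ if (1) is feasible. A *strict* certificate has $\succ$ in place of $\succeq$.

A prescribed level of the performance index of [1] is absorbed into $\mathcal K$. The size of a certificate is not restricted.

**Lemma 1.** *The symmetric matrices accepted by a certificate, strict or not, form a convex set. If $N$ is accepted and $N'\preceq N$, then $N'$ is accepted.*

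*Proof.* The second claim follows from $\alpha\geq0$. If (1) is feasible with $\alpha=0$, every matrix is accepted. Otherwise let $N_1,N_2$ be accepted with $\alpha_1,\alpha_2>0$, and let $t\in[0,1]$. Average the two solutions with weights proportional to $t/\alpha_1$ and $(1-t)/\alpha_2$. The result solves (1) for $tN_1+(1-t)N_2$. ∎

A record is *centered* if $N_{12}=0$, that is, if the least-squares estimate $YW^\dagger$ vanishes. It then has the form $\operatorname{diag}(Q,-M)$ with $Q\succeq0$ and $M\succ0$, and it is consistent with $\Theta=0$. For these records informativity is elementary.

**Lemma 2.** *A centered record $\operatorname{diag}(Q,-M)$ is informative if and only if $Q\prec JMJ^\top$, and then it lies in $\mathcal Q$. Every $\Lambda(M)$ with $M\succeq0$ is a limit of informative centered records.*

*Proof.* If $Q\prec JMJ^\top$, the record is strictly below $\Lambda((1-\varepsilon)M)$ for small $\varepsilon>0$. Otherwise there is $v$ with $v^\top Qv\ge v^\top JMJ^\top v>0$. Put $A=Qvv^\top/(v^\top Qv)$. Then
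$$
AJMJ^\top A^\top\preceq \frac{Qvv^\top Q}{v^\top Qv}\preceq Q,\qquad v^\top A=v^\top .
$$
So $[A\ \ 0]$ is consistent and not stabilizable. For the last claim use $\operatorname{diag}(JMJ^\top,-M-\varepsilon I)$. ∎

**Problem 1.** Determine the sound certificates for stabilization that accept all informative centered records. Decide also whether the standard $\mathcal H_2$ and $\mathcal H_\infty$ certificates can be enlarged.

### B. Two key lemmas

By (3), a record outside $\overline{\mathcal Q}$ is separated from that cone by some $Z\in\mathcal Z$. Such a $Z$ only rules out a common Lyapunov function. We shall turn it into two real systems that have no common stabilizing *gain*.

The first step combines a dimension count of the type in [13] with an isometric factorization of the type used in Rantzer's proof of the KYP lemma [14].

**Lemma 3.** *Let $N\notin\overline{\mathcal Q}$ be a record. There is an extreme $Z\in\mathcal Z$ with $\langle Z,N\rangle>0$ and*
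$$
Z=[VS\ \ H]^\top[VS\ \ H],\tag{4}
$$
*where $S\in\mathbb R^{r\times n}$ has rank $r\ge1$, $V^\top V=I_r$, and one of the following holds:*

*(a) $H=SJ$, and $V$ is square;*

*(b) $H=\left[\begin{smallmatrix}SJ\\f^\top\end{smallmatrix}\right]$ for a vector $f\notin\operatorname{im}J^\top$, and the last row of $V$ is nonzero.*

*In both cases $F(Z)=ff^\top$, where $f:=0$ in case (a).*

*Proof.* The cone $\mathcal Z$ is closed and pointed, so each of its elements is a finite sum of extreme ones. By (3), some extreme $Z$ has $\langle Z,N\rangle>0$. Since $N_{22}\prec0$, we have $Z_{11}\ne0$.

Write $Z=[S_1\ \ H_1]^\top[S_1\ \ H_1]$ and $F(Z)=\Phi^\top\Phi$, with factors of full row ranks $k$ and $j$. Let $s=\operatorname{rank}H_1$. The identity
$$
H_1^\top H_1=J^\top S_1^\top S_1J+\Phi^\top\Phi
$$
shows that $1\le s\le k$, and that $S_1J$ and $\Phi$ vanish on $\ker H_1$. Consider the linear map
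$$
(X,X')\mapsto H_1^\top XH_1-J^\top S_1^\top XS_1J-\Phi^\top X'\Phi
$$
on pairs of symmetric matrices of orders $k$ and $j$. Its values vanish on $\ker H_1$, so its rank is at most $s(s+1)/2$.

If $(X,X')$ is in the kernel, then $Z\pm\varepsilon[S_1\ \ H_1]^\top X[S_1\ \ H_1]\in\mathcal Z$ for small $\varepsilon$. Extremality gives $X=cI$, and then $X'=cI$. The kernel is therefore one-dimensional, and
$$
k(k+1)+j(j+1)\le s(s+1)+2 .
$$
As $1\le s\le k$, this forces $k=s$ and $j\le1$.

Thus $F(Z)=ff^\top$ for some $f$, and $H_1$ has full row rank. Choose $S$ of full row rank with $S^\top S=Z_{11}$. Let $H=SJ$ if $f=0$, and append the row $f^\top$ otherwise. Then $H^\top H=H_1^\top H_1$ and $S_1^\top S_1=S^\top S$. Hence $H=V_1H_1$ and $S_1=V_2S$, where $V_1,V_2$ have orthonormal columns. This gives (4) with $V=V_1V_2$.

Suppose that $0\ne f\in\operatorname{im}J^\top$. In (4), replace $f$ by a nearby $\tilde f\notin\operatorname{im}J^\top$. The resulting $\tilde Z\succeq0$ satisfies $F(\tilde Z)=\tilde f\tilde f^\top$ and $\langle\tilde Z,N\rangle>0$. One of its extreme summands also has positive pairing with $N$, and $F$ maps that summand to a nonnegative multiple of $\tilde f\tilde f^\top$. Take that summand as $Z$ and apply the factorization above to it. We now have $f=0$ or $f\notin\operatorname{im}J^\top$.

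Finally, suppose that $f\neq0$ and the last row of $V$ is zero. Then $\operatorname{diag}(0,ff^\top)$ and $Z-\operatorname{diag}(0,ff^\top)$ both lie in $\mathcal Z$. Since $Z_{11}\ne0$, this contradicts extremality. ∎

**Lemma 4.** *For $Z$ as in Lemma 3 there are systems $\Theta_+,\Theta_-$, possibly equal, with the following properties.*

1. *No gain stabilizes both.*
2. *If $P_+,P_-\succeq0$ are not both zero and*
$$
Z'=\sum_\pm[I\ \ \Theta_\pm]^\top P_\pm[I\ \ \Theta_\pm]\tag{5}
$$
*satisfies $F(Z')\succeq0$, then $Z'$ is a positive multiple of $Z$.*

*Proof.* We first construct matrices $R_\pm$ and weights $\pi_\pm>0$, summing to one, such that
$$
\sum_\pm\pi_\pm R_\pm=V^\top,\qquad\sum_\pm\pi_\pm R_\pm^\top R_\pm=I.\tag{6}
$$
In case (a), take $R_\pm=U_\pm:=V^\top$ and $\pi_\pm=1/2$.

In case (b), write $V^\top=[V_0\ \ h\sin2\theta]$ with $\|h\|=1$ and $0<\theta\le\pi/4$. Then
$$
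V_0V_0^\top=I-\sin^2(2\theta)\,hh^\top=(I-2\sin^2\theta\,hh^\top)^2 .
$$
By polar decomposition, $V_0=(I-2\sin^2\theta\,hh^\top)U_+$ with $U_+$ orthogonal. Define $U_-=(I-2hh^\top)U_+$ and
$$
R_+=[U_+\ \ h\tan\theta],\quad R_-=[U_-\ \ h\cot\theta],\quad\pi_+=\cos^2\theta,\quad\pi_-=\sin^2\theta .
$$
Since $U_-$ is orthogonal and $U_-^\top h=-U_+^\top h$, both identities in (6) hold.

In either case set $\Theta_\pm=S^\dagger R_\pm H$. From $SS^\dagger=I$, (4) and (6) we obtain
$$
Z=\sum_\pm\pi_\pm[I\ \ \Theta_\pm]^\top S^\top S\,[I\ \ \Theta_\pm].\tag{7}
$$

We prove 1). The nonzero closed-loop eigenvalues under a gain $K$ are those of $R_\pm H\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]S^\dagger$. In case (a) this matrix is orthogonal. In case (b) the two matrices are
$$
U_++\tan\theta\,h\kappa^\top,\qquad U_-+\cot\theta\,h\kappa^\top,\qquad\text{where }\kappa^\top=f^\top\begin{bmatrix}I\\K\end{bmatrix}S^\dagger .
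$$
With $t=\kappa^\top U_+^\top h$, their determinants have moduli $|1+t\tan\theta|$ and $|1-t\cot\theta|$. Whatever the sign of $t$, one of these is at least one.

We prove 2). Let $A_\pm=S^\dagger U_\pm S$. For $w\in f^\perp$ and $x=Jw$ we have $\Theta_\pm w=A_\pm x$, so
$$
w^\top F(Z')w=x^\top Xx,\qquad X:=\sum_\pm(A_\pm^\top P_\pm A_\pm-P_\pm).
$$
In both cases $J$ maps $f^\perp$ onto $\mathbb R^n$, and hence $X\succeq0$. Taking $x\in\ker S$ shows that both $P_\pm$ vanish on $\ker S$. We may therefore write $P_\pm=S^\top P^0_\pm S$, and then
$$
X=S^\top X_0S,\qquad X_0=\sum_\pm(U_\pm^\top P^0_\pm U_\pm-P^0_\pm).
$$
The matrix $X_0$ is positive semidefinite and has trace zero, so it vanishes. Thus $F(Z')$ vanishes on $f^\perp$ and is a nonnegative multiple of $ff^\top=F(Z)$.

Moreover, $P_\pm\preceq c\,\pi_\pm S^\top S$ for large $c$, so $Z'\preceq cZ$ by (7). Consequently $cZ-Z'\in\mathcal Z$ for large $c$. By extremality $Z'$ is a nonnegative multiple of $Z$. It is nonzero because $Z'_{11}=P_++P_-$. ∎

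## IV. The stabilization test cannot be improved

### A. Characterization by pooling

We first show that a record outside $\overline{\mathcal Q}$, even an informative one, can always be spoiled by informative data.

**Theorem 1.** *For a record $N$, the following statements are equivalent:*

1. *$N\in\overline{\mathcal Q}$.*
2. *For every informative centered record $N_0$, the sum $N+N_0$ is informative whenever it is a record.*

*If they fail, $N_0$ can be chosen so that $\Sigma(N+N_0)$ contains a pair of systems with no common stabilizing gain.*

*Proof.* The implication 1) ⟹ 2) follows from Lemma 2 and $\overline{\mathcal Q}+\mathcal Q\subseteq\mathcal Q$.

Now let $N\notin\overline{\mathcal Q}$, and take $Z$ and $\Theta_\pm$ from Lemmas 3 and 4. We claim that some $M\succeq0$ satisfies
$$
(N+\Lambda(M))[\Theta_+]\succ0,\qquad(N+\Lambda(M))[\Theta_-]\succ0.\tag{8}
$$
Suppose not. As $M\succeq0$ varies, the pairs in (8) form a convex set disjoint from the open cone of positive definite pairs. Separation gives $P_\pm\succeq0$, not both zero, such that
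$$
\sum_\pm\big\langle P_\pm,(N+\Lambda(M))[\Theta_\pm]\big\rangle\le0\qquad\text{for all }M\succeq0.
$$
With $Z'$ as in (5), this reads $\langle Z',N\rangle\le\langle F(Z'),M\rangle$ for all $M\succeq0$. Hence $F(Z')\succeq0$ and $\langle Z',N\rangle\le0$. By Lemma 4, $Z'$ is a positive multiple of $Z$, which contradicts $\langle Z,N\rangle>0$.

The inequalities (8) are strict. By Lemma 2 they persist when $\Lambda(M)$ is replaced by a nearby informative centered record $N_0$. Then $N+N_0$ is a record consistent with both $\Theta_+$ and $\Theta_-$, and no gain stabilizes both. ∎

### B. Uniqueness of the test

The record $N_0$ above need not be compatible with $N$. This is harmless for certificates. For tests that are only closed under pooling, we reach it through intermediate compatible records.

**Theorem 2.** *Let $\mathcal T$ be a sound stabilization test that accepts every informative centered record.*

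1. *If $\mathcal T$ is given by a certificate, then it accepts every record in $\mathcal Q$ and no record outside $\overline{\mathcal Q}$. If the certificate is strict, it accepts exactly the records in $\mathcal Q$.*
2. *If $\mathcal T$ is closed under pooling, then $\mathcal T\subseteq\overline{\mathcal Q}$.*

*Proof.* We prove 1). If $N\prec\Lambda(M)$, then by Lemma 2 $N$ lies below an informative centered record. By Lemma 1 it is accepted.

Suppose that a record $N\notin\overline{\mathcal Q}$ is accepted, and take $N_0$ from Theorem 1. By convexity the non-informative record $(N+N_0)/2$ is accepted, contradicting soundness.

If a strict certificate accepts a record $N$, it accepts the record $N+\varepsilon I$ for small $\varepsilon>0$. Then $N+\varepsilon I\in\overline{\mathcal Q}$, so $N\in\mathcal Q$.

We prove 2). Suppose $N\in\mathcal T\setminus\overline{\mathcal Q}$, and fix $\Theta_0\in\Sigma(N)$. By soundness $\Theta_0$ is stabilizable, so (2) provides $M_0\succeq0$ with $\Lambda(M_0)[\Theta_0]\succ0$. Pool $N$ with a small multiple of an informative centered record close to $\Lambda(M_0)$. The two are compatible through $\Theta_0$, and the sum remains outside $\overline{\mathcal Q}$. We may thus assume $N[\Theta_0]\succ0$.

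Let $\Psi=[\Theta_0^\top\ \ {-I}]^\top[\Theta_0^\top\ \ {-I}]$, whose kernel is the image of $[I\ \ \Theta_0]^\top$. For large $c$, the matrix $\Lambda(cM_0)-N$ is positive definite on this kernel. By Finsler's lemma, $N-t_1\Psi\in\mathcal Q$ for some $t_1>0$. Hence $N-t_0\Psi\in\overline{\mathcal Q}\setminus\mathcal Q$ for some $t_0\in(0,t_1)$. Choose $M_1\succeq0$ and, by (3), a nonzero $Z\in\mathcal Z$ with
$$
N-t_0\Psi\preceq\Lambda(M_1),\qquad\langle Z,N-t_0\Psi\rangle=0 .
$$
These relations give $\langle Z,\Lambda(M_1)\rangle\ge0$, and therefore $\langle Z,\Lambda(M_1)\rangle=0$. Since $\langle Z,N-t_1\Psi\rangle<0$, we have $\langle Z,\Psi\rangle>0$ and so $\langle Z,N\rangle>0$. Also,
$$
JM_1J^\top\succeq\Lambda(M_1)[\Theta_0]\succeq N[\Theta_0]\succ0 .
$$
For large $c$, the matrix $N_1=\Lambda(cM_1)$ consequently satisfies
$$
N_1[\Theta_0]\succ0,\qquad(N+N_1)[0]\succ0,\qquad\langle Z,N+N_1\rangle>0 .
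$$
By Lemma 2 these strict inequalities also hold for some informative centered record $N_1$.

The first makes $N_1$ compatible with $N$, so $N+N_1\in\mathcal T$. The second makes $N+N_1$ compatible with every centered record. The third gives $N+N_1\notin\overline{\mathcal Q}$. Theorem 1, applied to $N+N_1$, now produces a non-informative record in $\mathcal T$. This contradicts soundness. ∎

**Remark 1.** By Lemma 2, the hypothesis on centered records holds for every test that contains the quadratic one. Soundness refers to one constant gain, and the theorem makes no claim about dynamic or time-varying controllers. ∎

**Remark 2.** Allowing several trajectories is only a convenience. Let $(x_i,u_i)$ be the columns of $M^{1/2}$. The record $\operatorname{diag}(Q,-M)$ arises from the single trajectory $0,x_1,0,x_2,\dots,0$, with input $u_i$ at $x_i$, zero input otherwise, and $\Delta=Q+JMJ^\top$. One further step with zero input joins it to any trajectory starting at $x_0$. That step leaves $N$ unchanged if $x_0x_0^\top$ is added to $\Delta$. ∎

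## V. Improved certificates for two performance problems

### A. Construction

Let the performance output be $Cx+Du$, and put $\mathsf C=[C\ \ D]$. We seek a gain $K$ such that, for every consistent system, $A+BK$ is Schur and
$$
\mathcal G(\zeta)=(C+DK)(\zeta I-A-BK)^{-1}
$$
has norm below a prescribed $\gamma>0$.

All certificates below have variables $\alpha>0$, $G\succ0$ and $L$. Write
$$
\Gamma=\begin{bmatrix}G\\L\end{bmatrix},\qquad K=LG^{-1},\qquad N(a,b)=\begin{bmatrix}a\\b\end{bmatrix}^*N\begin{bmatrix}a\\b\end{bmatrix}.
$$
The *standard* certificates [1, Examples 2 and 5], taken there from [2], require positive definiteness of the following forms in $(a,b,\xi,\psi)$:
$$
a^*Ga+\xi^*G\xi+2\operatorname{Re}\,(b+\mathsf C^\top\psi)^*\Gamma\xi+\|\psi\|^2-\alpha N(a,b),\tag{9}
$$
$$
a^*Ga+\xi^*(G-\gamma^{-2}I)\xi+2\operatorname{Re}\,(b^*\Gamma\xi+\psi^*\mathsf C\Gamma a)+\|\psi\|^2-\alpha N(a,b).\tag{10}
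$$
Form (9), together with $\operatorname{tr}G^{-1}\le\gamma^2$, is the $\mathcal H_2$ test. Form (10) is the $\mathcal H_\infty$ test.

We combine two ideas from robust control: positive-real stability conditions [15], [16] and frequency-dependent multipliers [17]. We put the multipliers on the performance channel, so that the data keep their single scalar multiplier and the synthesis stays convex.

Fix $k\ge1$ and write $\zeta=e^{i\omega}$. Let $\tau,\eta,\nu$ be real polynomials in $\cos\omega$ of degree at most $k$, whose coefficients are decision variables. Define
$$
q_\zeta(a,b,v,\beta)=2\operatorname{Re}\big[a^*Gv-\bar\zeta\,(b+\mathsf C^\top\beta)^*\Gamma v\big]+\tau\|\beta\|^2-\eta\|v\|^2-\alpha N(a,b).
$$

**Condition $(\mathrm C_\infty)$.** We have $\eta=\tau/\gamma^2$. For every $\omega$, the form $q_\zeta(a,b,a,\beta)$ is positive definite in $(a,b,\beta)$.

**Condition $(\mathrm C_2)$.** There is $P$ with $0\prec P\preceq G$ and $\operatorname{tr}P^{-1}+n\nu_0\le\gamma^2$, where $\nu_0$ is the mean of $\nu$ over $\omega$. For every $\omega$,
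$$
\tau\ge1,\qquad\begin{bmatrix}\eta&\tau-1\\\tau-1&\nu\end{bmatrix}\succeq0,
$$
and the form $q_\zeta(a,b,v,\beta)+(a-v)^*(2G-P)(a-v)$ is positive definite.

**Theorem 3.** *Fix $\gamma>0$ and $k\ge1$, and let $N$ be a record.*

1. *Conditions $(\mathrm C_2)$ and $(\mathrm C_\infty)$ are strict certificates, with side constraints that can be written as LMIs.*
2. *Each is feasible whenever the corresponding standard certificate is.*
3. *For all systems in $\Sigma(N)$, a solution makes $A+BK$ Schur and gives $\|\mathcal G\|_2<\gamma$ or $\|\mathcal G\|_\infty<\gamma$, respectively.*

*Proof.* We prove 1). Each form has a matrix $\sum_{|j|\le k}H_j\zeta^j$ with real coefficients and $H_{-j}=H_j^\top$. The data enter only through the term $-\alpha\operatorname{diag}(N,0)$ in $H_0$. All other terms are linear in the variables.

By the matrix Fejér–Riesz theorem [18], such a polynomial is positive definite on the unit circle if and only if there is a real block matrix $\Xi=(\Xi_{ij})_{i,j=0}^k\succ0$ with $H_j=\sum_i\Xi_{i,i+j}$ for $0\le j\le k$. Solve these equations for the first block row, leaving the other blocks free. Then $\Xi\succ0$ has the form (1), with a zero-padding matrix $O$. The semidefinite version of the same theorem handles the side constraints.

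We prove 2). Take $\tau=1$, $\eta=\nu=0$ and $P=G$. The form in $(\mathrm C_2)$ is then (9) at $\xi=-\bar\zeta v$, $\psi=\beta$. With $\tau=1$, the form in $(\mathrm C_\infty)$ is (10) at $\xi=-\bar\zeta a$, $\psi=-\zeta\beta$.

We prove 3). Both conditions imply $\tau>0$ and $\eta\ge0$. Fix $\Theta\in\Sigma(N)$ and put $\mathcal M=(I-\bar\zeta(A+BK))G$. Choose $b=\Theta^\top a$, so that $N(a,b)\ge0$, and choose $\beta=\bar\zeta\,\mathsf C\Gamma v/\tau$. Then
$$
q_\zeta\le2\operatorname{Re}\,a^*\mathcal Mv-\eta\|v\|^2-\|\mathsf C\Gamma v\|^2/\tau.\tag{11}
$$
Taking $a=v$ gives $\mathcal M+\mathcal M^*\succ0$ on the unit circle. This matrix is real-affine in $\zeta$, so the inequality extends to the closed disc. Thus $\mathcal M$ is nonsingular there, and $A+BK$ is Schur.

For $d\ne0$ and $|\zeta|=1$, let $v=\mathcal M^{-1}d$, so that $\mathsf C\Gamma v=\zeta\,\mathcal G(\zeta)d$. Under $(\mathrm C_\infty)$, inequality (11) with $a=v$ gives
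$$
\|\mathcal Gd\|^2<2\tau\operatorname{Re}v^*d-\tau^2\gamma^{-2}\|v\|^2\le\gamma^2\|d\|^2 .
$$

Under $(\mathrm C_2)$, put $P'=2G-P\succ0$ and $a=v-P'^{-1}d$. Using (11), then $\tau\ge1$, and then the $2\times2$ constraint, we get
$$
\begin{aligned}
\|\mathcal Gd\|^2&<\tau\big(2\operatorname{Re}v^*d-d^*P'^{-1}d-\eta\|v\|^2\big)\\
&\le2\operatorname{Re}v^*d-d^*P'^{-1}d+2(\tau-1)\operatorname{Re}v^*d-\eta\|v\|^2\\
&\le2\operatorname{Re}v^*d-d^*P'^{-1}d+\nu\|d\|^2 .
\end{aligned}
$$
The mean of $\mathcal M^{-1}$ over the circle is $G^{-1}$. Average over $\omega$ and sum over an orthonormal basis of vectors $d$ to obtain
$$
\|\mathcal G\|_2^2<\operatorname{tr}(2G^{-1}-P'^{-1})+n\nu_0\le\operatorname{tr}P^{-1}+n\nu_0\le\gamma^2 .
$$
The middle inequality follows from $G=(P+P')/2$ and the convexity of $X\mapsto\operatorname{tr}X^{-1}$. ∎

### B. Size of the improvement

For $0<\delta\le1/2$ put $\lambda=1-\delta$. Let $N_\delta$ be the record defined by
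$$
\Theta_\star=\begin{bmatrix}\lambda&0&0\\0&-\lambda&0\end{bmatrix},\quad W=\operatorname{diag}(1,12/\delta,1),\quad Y=\Theta_\star W,\quad\Delta=\operatorname{diag}(0,1),
$$
and take $C=[0\ \ 1]$, $D=0$. The two modes resonate at different frequencies, and the coupling between them is uncertain.

**Theorem 4.** *There is an absolute constant $c_0$ such that, for every $0<\delta\le1/2$, the levels certified from $N_\delta$ satisfy:*

| | Standard certificate requires | New certificate attains |
|---|---|---|
| $\mathcal H_\infty$ | $\gamma^2>\delta^{-4}$ | $\gamma^2=4\delta^{-3}$, with $k=1$ |
| $\mathcal H_2$ | $\gamma^2\ge\delta^{-3}/8$ | $\gamma^2\le c_0\,\delta^{-11/4}$, with $k$ depending on $\delta$ |

*In both cases the ratio is unbounded as $\delta\to0$.*

The proof is in the Appendix.

**Remark 3.** The gap does not depend on $B_\star=0$ or on the singularity of $\Delta$. Adding a sufficiently small $\varepsilon I$ to $\Delta$ preserves the upper bounds by strictness and the lower bounds by Lemma 1. The consistent set then has nonempty interior, so it contains controllable systems. ∎

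## VI. Examples

Both examples use $m=1$ and are exact calculations.

### A. Pooling two informative records of a two-state system

Let $R=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Define $N$ by $\Theta_\star=[0.8R\ \ 0]$, $W=I_3$, $Y=\Theta_\star$ and $\Delta=\operatorname{diag}(0.16,0)$. Every consistent $A$ has $|\operatorname{tr}A|\le0.4$ and $0.32\le\det A\le0.96$. So $N$ is informative, with $K=0$.

The centered record $N_0=\operatorname{diag}(0.96,\,1.04,\,-1,\,-1.08,\,-1)$ is informative by Lemma 2, and it is also consistent with $\Theta_\star$. However, at $\Theta=[R\ \ 0]$,
$$
N[\Theta]=\operatorname{diag}(0.12,-0.04)=-N_0[\Theta].
$$
The pooled record is therefore consistent with an unstabilizable system. By Theorem 1, $N\notin\overline{\mathcal Q}$. Every test covered by Theorem 2 rejects this informative record.

### B. No certificate is accurate within a constant factor

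For $n=3$, unbounded conservatism cannot be avoided even by giving up the hypothesis on centered records. Fix $\kappa\ge1$ and put $\delta=1/(4\sqrt\kappa)$. Let
$$
A(a)=\begin{bmatrix}-a_1&1&0\\-a_2&0&1\\-a_3&0&0\end{bmatrix},\quad a_\star=\begin{bmatrix}0\\1-\delta^2\\0\end{bmatrix},\quad g_1=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad g_2=\begin{bmatrix}1\\0\\1\end{bmatrix}.
$$
Define $N_1,N_2$ by $W=\operatorname{diag}(1,\mu,\mu,1)$, $Y=[A(a_\star)\ \ 0]W$ and $\Delta_i=4\delta^2g_ig_i^\top$.

If $\Delta_i$ is multiplied by $\kappa$, every consistent $A$ equals $A(a_\star+tg_i)+O(1/\mu)$ for some $|t|\le1/2$. On both segments the Jury conditions hold:
$$
|a_3|<1,\qquad|a_1+a_3|<1+a_2,\qquad|a_2-a_1a_3|<1-a_3^2 .
$$
By compactness, for large $\mu$ each record is informative even with its noise bound multiplied by $\kappa$.

On the other hand, $2\delta^2(g_2-g_1)(g_2-g_1)^\top\preceq\Delta_1+\Delta_2$. Hence $N_1+N_2$ is consistent with $[A(a_\star+\delta(g_2-g_1))\ \ 0]$. This system has characteristic polynomial $(z+\delta)(z^2-\delta z+1)$, with two roots on the unit circle. Every sound certificate, and every sound test closed under pooling, must therefore reject $N_1$ or $N_2$.

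## VII. Conclusions

For stabilization by a constant gain, the quadratic test is the only sound strict certificate of the form (1), with convex side constraints, that is exact on centered records. A sound test that contains it and goes beyond its closure must sometimes reject the union of two accepted records of the same system.

The standard $\mathcal H_2$ and $\mathcal H_\infty$ certificates, in contrast, can be enlarged within the same form, with unbounded gains on a two-state family. We do not claim that the new certificates are exact or maximal. The dissipativity and fragility certificates of [1] have not been treated.

## Appendix: Proof of Theorem 4

Put $\mu=12/\delta$ and $c=b-\Theta_\star^\top a$. Then
$$
N_\delta(a,b)=|a_2|^2-|c_1|^2-\mu^2|c_2|^2-|c_3|^2 .
$$

*Standard $\mathcal H_\infty$ certificate.* By the proof of Theorem 3, it implies $(\mathrm C_\infty)$ with $\tau=1$. Evaluate that form at
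$$
(\zeta,a,b,\beta)=\big(1,(1,0),(1,0,0),0\big)\quad\text{and}\quad\big(-1,(0,1),(0,-\lambda,0),-\delta\big).
$$
The terms in $G$ and $L$ cancel, leaving $\alpha\delta^2-\gamma^{-2}>0$ and $\delta^2-\gamma^{-2}-\alpha>0$. Hence $\gamma^{-2}<\delta^4$.

*Standard $\mathcal H_2$ certificate.* Put $b=\Theta^\top a$ in (9) and take Schur complements. On $\Sigma(N_\delta)$ this gives
$$
G^{-1}\succ(A+BK)^\top G^{-1}(A+BK)+C^\top C .
$$
The systems $A=\left[\begin{smallmatrix}\lambda&0\\\pm1&-\lambda\end{smallmatrix}\right]$, $B=0$ are consistent. Alternate between them, starting from $x_0=(1,0)^\top$. The output at time $t$ has modulus $t\lambda^{t-1}$. Summing the inequality along this trajectory yields
$$
\gamma^2\ge\operatorname{tr}G^{-1}\ge\sum_{t\ge1}t^2\lambda^{2t-2}=\frac{1+\lambda^2}{(1-\lambda^2)^3}\ge\frac1{8\delta^3}.
$$

*Reduction of the new conditions.* Take $L=0$ and $G=\operatorname{diag}(g_1,g_2)$. Put $m_1=1-\lambda\bar\zeta$, $m_2=1+\lambda\bar\zeta$ and $s_i=\operatorname{Re}m_i$. Then
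$$
\delta\le s_i\le2,\qquad s_1+s_2=2,\qquad s_1s_2\ge\delta,\qquad|m_i|^2\le2s_i .
$$
The form $q_\zeta$ is strictly convex in $(c,\beta)$, and its minimum over these variables is
$$
\sum_{i=1}^2\big(2g_i\operatorname{Re}(\bar a_im_iv_i)-\ell_i|v_i|^2\big)-\alpha|a_2|^2,\tag{12}
$$
where
$$
\ell_1=\frac{g_1^2}\alpha+\eta,\qquad\ell_2=\frac{g_2^2}{\alpha\mu^2}+\frac{g_2^2}\tau+\eta .
$$

*New $\mathcal H_\infty$ certificate.* By (12) with $v=a$, we need $2g_1s_1>\ell_1$ and $2g_2s_2>\ell_2+\alpha$. Choose
$$
\alpha=1,\quad g_1=\delta,\quad g_2=2/\delta,\quad\tau=2s_1/\delta^2,\quad\gamma^2=4/\delta^3 .
$$
Then $\tau$ has degree one and $\eta=\delta s_1/2\le1/2$. The first inequality holds because $\ell_1\le\frac32\delta s_1$. For the second, $g_2^2/\tau=2/s_1\le g_2s_2$. The remaining terms sum to at most $\frac1{36}+\frac12+1<2\le g_2s_2$.

*New $\mathcal H_2$ certificate.* Take $P=G/2$, which adds $\frac32\sum_ig_i|a_i-v_i|^2$ to (12). Completing the square gives
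$$
2\operatorname{Re}(\bar a_im_iv_i)+\tfrac43|a_i-v_i|^2\ge\big(2s_i-\tfrac34|m_i|^2\big)|v_i|^2\ge\tfrac12s_i|v_i|^2 .
$$
Also $|a_2|^2\le2|v_2|^2+2|a_2-v_2|^2$. The form is therefore positive definite provided that
$$
2\alpha<g_2/6,\qquad\ell_1<g_1s_1/2,\qquad\ell_2+2\alpha<g_2s_2/2.\tag{13}
$$
Choose
$$
g_2=\delta^{3/4},\qquad\alpha=g_2\delta/16,\qquad g_1=\alpha\delta/4=\delta^{11/4}/64,\qquad\eta=g_1s_1/8 .
$$
By the Weierstrass theorem there are polynomials $\tau$ and $\nu$ in $\cos\omega$ such that
$$
\frac{8g_2}{s_2}\le\tau-1\le\frac{9g_2}{s_2},\qquad0\le\nu-\frac{(\tau-1)^2}{\eta}\le1 .
$$
They satisfy the multiplier constraints of $(\mathrm C_2)$.

The first inequality in (13) is immediate, and $\ell_1\le\frac38g_1s_1$ gives the second. Each of the four terms of $\ell_2+2\alpha$ is at most $g_2s_2/8$. The term $g_2^2/(\alpha\mu^2)=g_2\delta/9$ is strictly smaller, which gives the third.

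It remains to bound the cost. We have $\operatorname{tr}P^{-1}=2/g_1+2/g_2=O(\delta^{-11/4})$ and
$$
\frac{(\tau-1)^2}{\eta}\le\frac{648\,g_2^2}{g_1}\cdot\frac1{s_1s_2^2},\qquad\frac1{s_1s_2^2}=\frac1{2s_2^2}+\frac1{4s_1}+\frac1{4s_2}.
$$
The means of $1/s_i$ and $1/s_2^2$ are $(1-\lambda^2)^{-1/2}$ and $(1-\lambda^2)^{-3/2}$. Hence the mean of $1/(s_1s_2^2)$ is at most $\delta^{-3/2}$. Since $g_2^2/g_1=64\,\delta^{-5/4}$, we obtain $\nu_0=O(\delta^{-11/4})$ with an absolute constant. ∎
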